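\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{A Tight Two-sided Tail Bound at Real Thresholds for a Martingale with Uniformly Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest probability with which a martingale, started at $0$ and with jumps at most $c$, leaves $(-yc,xc)$ within $m$ steps, for all real $x,y>0$ and all $m$. The answer was known for two integer thresholds and for a single real threshold. The maximum is attained on three translates of $c\Z$ and is given by a finite recursion. Under a parity condition, and for $\lfloor x\rfloor+\lfloor y\rfloor\ge2$, we also obtain a closed form. It holds for every $m$ if one threshold is an integer, and up to $m$ of order $x^2\log x$ if $x=y$. For $x+y>2$ we find the exact exponential rate of the smallest probability of staying in the interval.
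\end{abstract}

\section{Introduction and preliminary}
Most concentration inequalities overestimate the worst case that their hypotheses allow, and that worst case is known exactly in few settings. We study it for a real martingale $\{X_k\}_{k\in\Z_{\ge0}}$, adapted to a filtration $\{\mathcal F_k\}$, which satisfies
\begin{equation}\label{eq:ass}
|X_{k+1}-X_k|\le c,\qquad \mathbb E(X_{k+1}|\mathcal F_k)=X_k\qquad\text{a.s.}
\end{equation}
with a constant $c>0$. The Azuma--Hoeffding inequality \cite{A67,H63} gives
\[
\mathbb P(|X_m-X_0|\ge xc)\le2\exp(-x^2/2m).
\]
The right side can be replaced by a constant multiple of a Gaussian tail, also for unequal jump bounds \cite{P06} and for vector-valued martingales \cite{JS26}.

Three exact results are closest to ours. Bentkus \cite{B01} found the maximum of $\mathbb P(X_m-X_0\ge xc)$ for integer $x$, and Dzindzalieta \cite{D09,D13} found it for real $x$. Kato \cite{K19} solved the two-sided problem for integers $x,y$: the maximum of $\mathbb P(X_m-X_0\notin(-yc,xc))$ is the probability $G(x,y,m)$ that a simple random walk leaves $(-y,x)$ within $m$ steps. His Lemma 1 also gives an interpolated upper bound, in general not tight, when only $x+y$ is an integer.

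We remove the integrality assumption from Kato's theorem. The new difficulty is that the two thresholds favor different lattices, and an optimal martingale may have to move between them. The induction with piecewise linear majorants that we use comes from \cite{B01,K19}, and the use of piecewise convexity of the optimal value comes from \cite{D13}. We borrow the word ``bold'' from Dubins and Savage \cite{DS65}. In the different problem of subfair gambling with a house limit, the optimality of bold play is also known to depend on divisibility \cite{W72,HPS72}.

Section \ref{sec:main} states the results and three lemmas, which are proved in sections \ref{sec:l1}--\ref{sec:l3}. Section \ref{sec:asy} treats large $m$ and compares our bound with the earlier ones. Section \ref{sec:con} concludes, and the appendices contain the supporting computations.

\section{Main claim}\label{sec:main}
For real $x,y>0$ put $L:=x+y$, $J(z):=[z-1,z+1]\cap[0,L]$, and
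\[
\Gamma_0:=\bigl(\Z\cup(L+\Z)\bigr)\cap[0,L],\qquad
\Gamma:=\Gamma_0\cup\bigl((y+\Z)\cap[0,L]\bigr).
\]

\begin{theo}\label{th:1}
Let $x,y>0$ be real and $m\in\Z_{\ge0}$. Define functions on the finite set $\Gamma$ by $V_0:=\mathbf 1_{\{0,L\}}$ and
\begin{equation}\label{eq:rec}
V_r(z):=\max_{\substack{u,v\in\Gamma\cap J(z)\\ u\le z\le v,\ u<v}}
\frac{(v-z)V_{r-1}(u)+(z-u)V_{r-1}(v)}{v-u},
\end{equation}
and put $V(x,y,m):=V_m(y)$. Every martingale satisfying \eqref{eq:ass} obeys
\begin{equation}\label{eq:main}
\mathbb P\bigl(X_k-X_0\notin(-yc,xc)\text{ for some }k\le m\bigr)\le V(x,y,m).
\end{equation}
The bound is tight, even for the terminal value: some martingale satisfying \eqref{eq:ass}, with values in $c(\Gamma-y)$, has $\mathbb P(X_m-X_0\in\{xc,-yc\})=V(x,y,m)$.
\end{theo}

The set $\Gamma$ has at most $3(L+1)$ points and $\Gamma\cap J(z)$ has at most seven. Thus $V(x,y,m)$ is obtained exactly in $O(m(L+1))$ arithmetic operations.

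We next solve the recursion in several cases. The \emph{bold walk} starts at $y$ and moves from $z\in(0,L)$ to one of the two endpoints of $J(z)$, with mean $z$. It stops at $0$ and $L$. Let $B(x,y,m)$ be the probability that it stops within $m$ steps, so that $B\le V$. For $j\in\Z_{\ge0}$ and $\alpha\in(0,1]$ put
\[
A_{j+\alpha}(\lambda):=\tfrac{1+\alpha}2\lambda^{j+1}+\tfrac{1-\alpha}2\lambda^{j-1},
\qquad \bar A_{j+\alpha}(\lambda):=A_{j+\alpha}(1/\lambda).
\]
With $s=2/(\lambda+\lambda^{-1})$, Appendix \ref{app:B} gives the closed form
\begin{equation}\label{eq:B}
\sum_{m\ge0}B(x,y,m)s^m=\frac1{1-s}\cdot
\frac{A_x-\bar A_x+A_y-\bar A_y}{A_xA_y-\bar A_x\bar A_y}.
\end{equation}
We call $x$ \emph{aligned with $m$} if $x\in\Z$ or $\lceil x\rceil\equiv m\pmod 2$. We write $\{x\}:=x-\lfloor x\rfloor$, and $[s^t]f$ for the coefficient of $s^t$ in $f$.

\begin{theo}\label{th:2}
Let $x,y>0$ be aligned with $m\ge1$, and let $n:=\lfloor x\rfloor+\lfloor y\rfloor\ge2$. Then $V(x,y,m)=B(x,y,m)$ in each of the following cases:
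\begin{itemize}
\item[(a)] $x$ or $y$ is an integer;
\item[(b)] $\{x\}=\{y\}$ and $m\le n^2\max(\frac2{11},\frac{\log n}{20})$;
\item[(c)] $\rho:=n^2/m\ge\frac{11}2$ and $\min(\{x\},\{y\})\ge5\rho e^{-\rho/2}$.
\end{itemize}
\end{theo}

Case (a) contains Kato's theorem. For $x=y$ the last fraction in \eqref{eq:B} equals $2/(A_x+\bar A_x)$, so case (b) gives the following formula, in which $T_k$ is the Chebyshev polynomial of the first kind.

\begin{col}\label{col}
Let $x=k+\alpha$ with $k\in\Z_{\ge1}$ and $0<\alpha<1$. If $m-k$ is odd and $1\le m\le k^2\max(\frac8{11},\frac{\log 2k}5)$, then the maximum of $\mathbb P(|X_m-X_0|\ge xc)$ under \eqref{eq:ass} is
\[
\sum_{t=0}^m[s^t]\,\frac2{(1+\alpha)T_{k+1}(1/s)+(1-\alpha)T_{k-1}(1/s)}.
\]
\end{col}

The behavior for large $m$ is explicit without any parity condition.

\begin{theo}\label{th:3}
Let $x,y>0$ and $L=x+y>2$. Let $\theta\in(0,\pi/2)$ be the solution of
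\[
\lfloor L\rfloor\theta+\arctan(\{L\}\tan\theta)=\pi .
\]
There are $K_1,K_2>0$, depending only on $x$ and $y$, such that for all $m$
\[
K_1\cos^m\theta\le1-V(x,y,m)\le K_2\cos^m\theta .
\]
If neither $x$ nor $y$ is an integer, then $B(x,y,m)<V(x,y,m)$ for all large $m$.
\end{theo}

By scaling we take $c=1$ from now on. For a bounded Borel function $f$ on $[0,L]$, let $\M f(z)$ be the supremum of $\mathbb Ef(Z)$ over all laws of $Z$ on $J(z)$ with mean $z$. We use the symbol $V_r$ for the function $\M^r\mathbf 1_{\{0,L\}}$ on all of $[0,L]$. The first lemma shows that this agrees with \eqref{eq:rec}.

\begin{lem}\label{lem:1}
For $r\ge1$ and $z\in[0,L]$, the supremum $\M V_{r-1}(z)$ is attained by a law with at most two atoms, each of which is an endpoint of $J(z)$ or a point of $\Gamma_0$. Moreover, the left side of \eqref{eq:main} is at most $V_m(y)$.
\end{lem}

These atoms lie in $\Gamma_0$ if $z\in\Gamma_0$, and in $\Gamma$ if $z\in\Gamma$. Hence \eqref{eq:rec} holds. Start at $y$ and use a maximizing law for $\M V_{r-1}$ when $r$ steps remain. The resulting martingale stays in $\Gamma$ and ends in $\{0,L\}$ with probability $V_m(y)$. This proves Theorem \ref{th:1}.

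Theorem \ref{th:2} follows from the next two lemmas. The first of them decides exactly when the bold walk is optimal for aligned thresholds.

\begin{lem}\label{lem:2}
Let $x,y>0$ be aligned with $m$ and $\lfloor x\rfloor+\lfloor y\rfloor\ge2$. If $x$ or $y$ is an integer, then $V(x,y,m)=B(x,y,m)$. Otherwise put
\[
P_r(z):=\frac{1-B(L-z,z,r)}z,\qquad z_*:=\max(1,\{x\}+\{y\}).
\]
Then $V(x,y,m)=B(x,y,m)$ if and only if, for both $\xi=x$ and $\xi=y$,
\begin{equation}\label{eq:crit}
P_r(z_*)\ge P_r(1+\{\xi\})\quad\text{for all even $r$ with }0\le r\le m-\lceil\xi\rceil .
\end{equation}
\end{lem}

\begin{lem}\label{lem:3}
If $x,y\notin\Z$, then \eqref{eq:crit} holds in cases (b) and (c) of Theorem \ref{th:2}.
\end{lem}

\section{Proof of lemma 1}\label{sec:l1}
A \emph{cell} is a closed interval between consecutive points of $\Gamma_0$. Let $f:[0,L]\to[0,1]$ be convex on every cell, as $V_0$ is. Then $f$ is upper semicontinuous, and it is continuous off $\Gamma_0$.

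The points of $\Gamma_0$ cut $J(z)$ into pieces on which $f$ is convex. Moving the mass in each piece to its ends, with the mean preserved, does not decrease $\mathbb Ef(Z)$. On a finite set, the extreme laws with a given mean have at most two atoms. So $\M f(z)$ is attained by a law of the stated kind. The first assertion therefore follows by induction once we show that $\M f$ is convex on every cell.

As $z$ varies in the interior of a cell, the points $z\pm1$ avoid $\Gamma_0$, and $\Gamma_0\cap J(z)$ does not change. Hence $\M f$ is there a maximum of finitely many continuous functions. Also, $\M f$ is upper semicontinuous on $[0,L]$. Indeed, if $z_i\to z$, a subsequence of maximizing laws converges weakly to a law on $J(z)$ with mean $z$, and $f$ is bounded and upper semicontinuous. It is thus enough to prove convexity in the interior of a cell.

Fix $z$ in such an interior, and let $u<z<v$ be maximizing atoms of the stated kind. A supporting line of the least concave majorant of $f|_{J(z)}$ is an affine function $\ell$ with
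\begin{equation}\label{eq:ell}
\ell\ge f\text{ on }J(z),\qquad \ell(z)=\M f(z).
\end{equation}
The function $g:=f-\ell$ satisfies $\M g=\M f-\ell$, $g\le0$ on $J(z)$, and $g(u)=g(v)=0$.

Let $\epsilon$ be small, of either sign. If $v\in\Gamma_0$, put $v_\epsilon:=v$ and $q_+:=0$. Otherwise $v=z+1$ is interior to a cell; we then put $v_\epsilon:=v+\epsilon$ and let $q_+$ be a subgradient of $g$ at $v$ on that cell. Since $g\le0$ just to the left of $v$, we have $q_+\ge0$. In both cases $g(v_\epsilon)\ge q_+\epsilon$. Define $u_\epsilon$ and $q_-\le0$ in the same way.

The points $u_\epsilon,v_\epsilon$ lie in $J(z+\epsilon)$. The law on them with mean $z+\epsilon$ gives $v_\epsilon$ the weight
\[
\nu(\epsilon)=\frac{z+\epsilon-u_\epsilon}{v_\epsilon-u_\epsilon},
\]
which is nondecreasing in $\epsilon$ in each of the four cases. Therefore
\[
\M g(z+\epsilon)\ge q_-\epsilon+(q_+-q_-)\nu(\epsilon)\epsilon
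\ge q_-\epsilon+(q_+-q_-)\nu(0)\epsilon .
\]
So at every interior point, $\M f$ has a local affine minorant that touches it. A continuous function with this property is convex. Otherwise its excess over some chord would have a positive maximum. At the largest maximizer the local minorant of the excess would be constant, and this would produce a still larger maximizer. The first assertion follows.

For the second, extend every $V_r$ by $1$ outside $[0,L]$. For $z\in(0,L)$ take $\ell$ as in \eqref{eq:ell} with $f=V_{r-1}$. If $0\in J(z)$, then $\ell(0)\ge1\ge\ell(z)$, so $\ell\ge1$ to the left of $0$. The same argument applies at $L$. Hence $\ell\ge V_{r-1}$ on all of $[z-1,z+1]$. Let $Z_k$ be the process $y+X_k-X_0$, stopped when it leaves $(0,L)$. Then $V_{m-k}(Z_k)$, $0\le k\le m$, is a supermartingale, and \eqref{eq:main} follows. \qed

\section{Proof of lemma 2}\label{sec:l2}
We first construct a family of candidate majorants. Write $L=\alpha+n+\beta$ with $\alpha,\beta\in[0,1]$ and $n\in\Z_{\ge2}$, and put $z_j:=\alpha+j$. Consider the following chain on $\{0,\dots,n\}$. At interior states it is a simple random walk. From $0$ it is absorbed on the left with probability $1/(1+\alpha)$, and otherwise moves to $1$. From $n$ it is absorbed on the right with probability $1/(1+\beta)$, and otherwise moves to $n-1$. This is the bold walk on the points $z_j$, except that arrival at $0$ is recorded one step late if $\alpha=0$, and likewise at $L$ if $\beta=0$.

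Let $F^-_a(j)$ and $F^+_a(j)$ be the probabilities of absorption on the left and on the right within $a$ steps, starting from $j$. For $a,b\in\Z_{\ge0}$ with $a-b\equiv n\pmod2$, let $H_{a,b}=H^{\alpha,\beta}_{a,b}$ be the piecewise linear function with the following nodes and values:
\[
H_{a,b}(0)=H_{a,b}(L)=1,\qquad H_{a,b}(z_j)=F^-_a(j)+F^+_b(j)\quad(j+a\text{ odd}).
\]
Clearly $H_{a,b}\ge V_0$. We call $z$ \emph{exceptional} for $H_{a,b}$ if
\begin{itemize}
\item $a$ is even, $\alpha>0$ and $\alpha<z<1+\alpha$; or
\item $b$ is even, $\beta>0$ and $\beta<L-z<1+\beta$.
\end{itemize}
For $a,b\ge1$, Appendix \ref{app:H} shows that $\M H_{a-1,b-1}\le H_{a,b}$ at all other points. Let $\Gamma'$ be $\Gamma_0$ or $\Gamma$, and let $z\in\Gamma'$ be non-exceptional. Then Lemma \ref{lem:1} gives
\begin{equation}\label{eq:step}
V_{r-1}\le H_{a-1,b-1}\text{ on }\Gamma'\cap J(z)
\quad\Longrightarrow\quad V_r(z)\le H_{a,b}(z).
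\end{equation}

At exceptional points we shall compare two members of the family. For even $a$ and $0\le z\le1+\alpha$,
\begin{equation}\label{eq:slope}
H^{\alpha,\beta}_{a,b}(z)=1-zp^{\alpha,\beta}_{a,b},\qquad
p^{\alpha,\beta}_{a,b}:=\frac{1-F^-_a(1)-F^+_b(1)}{1+\alpha}.
\end{equation}
Let $h_t$ and $w_t$ be the probabilities that a simple random walk from $1$ first leaves $(0,n)$ at time $t-1$, through $0$ and through $n$ respectively. Put
\begin{gather*}
h:=\sum_th_ts^t,\qquad w:=\sum_tw_ts^t,\qquad R:=1-h,\qquad\kappa:=1-s^2,\\
D^{\alpha,\beta}:=1+(\alpha+\beta)R+\alpha\beta\kappa .
\end{gather*}
Let $f^\pm_j$ be the generating functions of the two absorption times from $j$. Appendix \ref{app:B} proves
\begin{equation}\label{eq:gf}
\frac{1-f^-_1}{1+\alpha}=\frac{R+\beta\kappa}{D^{\alpha,\beta}},\qquad
\frac{f^+_1}{1+\alpha}=\frac w{D^{\alpha,\beta}},\qquad R^2=\kappa+w^2 .
\end{equation}
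The series $R$ is even in $s$, and so is $w$ if $n$ is even. We repeatedly use the following \emph{reciprocal rule}, which comes from the geometric series. If a series has a positive constant term and nonpositive coefficients in degrees $1,\dots,t$, then its reciprocal has nonnegative coefficients up to degree $t$. In particular, all coefficients of $1/D^{\alpha,\beta}$ are nonnegative.

\medskip
1) \emph{A bound on $\Gamma_0$.} Put $N:=\lfloor L\rfloor\ge2$ and $\delta:=\{L\}$. We claim that
\begin{equation}\label{eq:base}
V_r\le\min\bigl(H^{0,\delta}_{a,b},H^{\delta,0}_{a,b}\bigr)\text{ on }\Gamma_0
\quad\text{if }a,b\ge r,\ a-b\equiv N\ (\mathrm{mod}\ 2).
\end{equation}
The case $r=0$ is clear, and \eqref{eq:step} gives the induction step at non-exceptional points. The only point of $\Gamma_0$ that can be exceptional for $H^{\delta,0}_{a,b}$ is $1$, with $a$ even. It is not exceptional for $H^{0,\delta}_{a,b}$, so $V_r(1)\le1-p^{0,\delta}_{a,b}$. Since $D^{0,\delta}=D^{\delta,0}=1+\delta R$, formula \eqref{eq:gf} gives
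\[
p^{0,\delta}_{a,b}-p^{\delta,0}_{a,b}
=\sum_{t\le a}[s^t]\frac{\delta\kappa}{1+\delta R}
=[s^a]\frac\delta{1+\delta R}\ge0 .
\]
Thus $V_r(1)\le H^{\delta,0}_{a,b}(1)$. The only possible exceptional point of $H^{0,\delta}_{a,b}$ in $\Gamma_0$ is $L-1$, and it is treated by the reflection $z\mapsto L-z$. This proves \eqref{eq:base}.

\medskip
2) \emph{One integer threshold.} By symmetry let $y\in\Z$. Choose $a,b\in\{m,m+1\}$ with $a+y$ and $b+\lfloor x\rfloor$ odd. Then $y$ is a node of $H^{0,\delta}_{a,b}$, so \eqref{eq:base} gives $V_m(y)\le F^-_a(y)+F^+_b(y)$.

The first term is the probability that the bold walk reaches $0$ by time $a-1$. Such an arrival time has the parity of $y$, which is that of $a-1$. So the term equals the probability of reaching $0$ by time $m$. If $x\in\Z$, the same reasoning applies to the second term. If $x\notin\Z$, there is no delay, and alignment gives $b=m$. Hence $V_m(y)\le B(x,y,m)$.

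\medskip
3) \emph{Sufficiency of \eqref{eq:crit}.} Now let $\alpha:=\{y\}>0$ and $\beta:=\{x\}>0$. By alignment, $n=\lfloor x\rfloor+\lfloor y\rfloor$ is even. Put
\[
\gamma:=\alpha+\beta,\qquad\alpha':=\max(0,\gamma-1),\qquad\beta':=\min(1,\gamma),
\]
so that $\alpha'+\beta'=\gamma$, $\alpha'<\alpha$ and $z_*=1+\alpha'$. For even $r$,
\begin{equation}\label{eq:pP}
p^{\alpha,\beta}_{r,r}=P_r(1+\alpha),\qquad p^{\alpha',\beta'}_{r,r}=P_r(z_*).
\end{equation}
When $\alpha'=0$ the delay does not matter, since the bold walk from $1$ reaches $0$ only at odd times.

If $\gamma<1$, then $H^{\alpha',\beta'}_{r,r}=H^{0,\delta}_{r,r}$. If $\gamma\ge1$, then $H^{\alpha',\beta'}_{r,r}=H^{\delta,1}_{r,r}=H^{\delta,0}_{r,r+1}$, because the two chains differ only by the delay at $L$. In both cases \eqref{eq:base} and \eqref{eq:slope} give
\begin{equation}\label{eq:exc}
V_r(z)\le1-zP_r(z_*)\qquad(z\in\{1,\gamma\},\ r\text{ even}).
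\end{equation}

We show by induction on $r\le m$ that $V_r(z)\le H^{\alpha,\beta}_{r,r}(z)$ for all $z\in\Gamma$ with $|z-y|\le m-r$. By \eqref{eq:step} and reflection, we need only treat even $r$ and $z\in\Gamma\cap(\alpha,1+\alpha)=\{1,\gamma\}$. In that case $m-r\ge y-z>\lfloor y\rfloor-1$ and $m-r\equiv\lceil y\rceil\pmod2$, so $r\le m-\lceil y\rceil$. Now \eqref{eq:exc} and \eqref{eq:crit} give
\[
V_r(z)\le1-zP_r(1+\alpha)=H^{\alpha,\beta}_{r,r}(z),
\]
which completes the induction. Finally, $y$ is a node of $H^{\alpha,\beta}_{m,m}$, and the value there is $B(x,y,m)$.

\medskip
4) \emph{Necessity of \eqref{eq:crit}.} Suppose that \eqref{eq:crit} fails at $r$, say for $\xi=y$. The time $m-r-1$ is at least $\lfloor y\rfloor$ and has the same parity, so the bold walk is then at $\alpha$ with positive probability. On this event, replace its step to $\{0,1+\alpha\}$ by the fair step to $\{0,z_*\}$, and continue boldly. This is allowed because $\alpha<z_*<1+\alpha$. The conditional probability of not stopping by time $m$ drops from $\alpha P_r(1+\alpha)$ to $\alpha P_r(z_*)$. Hence $V(x,y,m)>B(x,y,m)$. \qed

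\section{Proof of lemma 3}\label{sec:l3}
The hypotheses are symmetric in $x$ and $y$, so we treat $\xi=y$. Keep the notation of part 3) above, and put
\[
D:=D^{\alpha,\beta},\qquad D':=D^{\alpha',\beta'},\qquad
\mu:=\beta-\alpha'=\beta'-\alpha=\min(\beta,1-\alpha).
\]
Then $D=D'+(\alpha-\alpha')\mu\kappa$. By \eqref{eq:gf} and \eqref{eq:pP},
\[
\sum_{r\text{ even}}\bigl(P_r(z_*)-P_r(1+\alpha)\bigr)s^r
=\frac{R-w+\beta'\kappa}{\kappa D'}-\frac{R-w+\beta\kappa}{\kappa D}
=(\alpha-\alpha')E,
\]
where
\[
E:=\frac{D^{\beta,\beta'}-\mu w}{DD'}.
\]
The constant term of $E$ is positive. It suffices to show $[s^t]E\ge0$ for even $t$ with $2\le t<m$.

Put $\eta:=h-w$, with coefficients $\eta_t$. Appendix \ref{app:w} proves the following facts for even $n$ and even $t\ge2$.
\begin{itemize}
\item[(W1)] We have $\eta_t\ge0$. If $t\le2n^2/11$, then $w_0\le w_2\le\dots\le w_t$.
\item[(W2)] If $n\ge38$, then $w_j-w_{j+2}\le\frac2n\sin^4\frac\pi n$ for all even $j$. If also $t\le n^2(\log n)/20$, then $\eta_t\ge\sin^4\frac\pi n$.
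\item[(W3)] If $n^2/(t+1)\ge\rho\ge\frac{11}2$ and $5\rho e^{-\rho/2}\le\alpha\le1$, then $\alpha h_t\ge2w_t$.
\end{itemize}
The gambler's ruin formulas give $R(1)=w(1)=1/n$ and $\sum_tt(h_t+w_t)=n$.

\medskip
1) \emph{Case (b).} Here $\alpha=\beta$, $\mu\le\min(\alpha,\frac12)$ and $\beta'-\alpha'=2\mu$. Put $Q:=R-w$, so that $\kappa=(R+w)Q$ by \eqref{eq:gf}. Expanding the right sides verifies
\begin{align*}
D&=(1+\alpha(R+w))(1+\alpha Q),\\
D^{\beta,\beta'}-\mu w&=(1+\alpha(R+w))(1+\beta'Q),\\
D'&=(1+\alpha'(R+w))(1+\beta'Q)+2\mu w .
\end{align*}
It follows that
\[
E=\frac M{1+\alpha Q+2\mu wY},\qquad
M:=\frac1{1+\alpha'(1-\eta)},\qquad
Y:=\frac M{\beta'}\Bigl(\alpha+\frac\mu{1+\beta'Q}\Bigr).
\]
Since $Q=1-h-w$, the reciprocal rule shows that $M$ and $Y$ have nonnegative coefficients. At $s=1$ we have $M\le1$, $Q=0$, $dQ/ds=-n$ and $d\eta/ds\le n$. Hence
\[
Y(1)\le1,\qquad \frac{dY}{ds}(1)\le\alpha'n+\mu n=\alpha n .
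\]
Now $1+\alpha Q=1+\alpha-\alpha\eta-2\alpha w$ and $\mu\le\alpha$. By the reciprocal rule it is enough to prove
\begin{equation}\label{eq:goal}
2\mu\bigl([s^t](wY)-w_t\bigr)\le\alpha\eta_t\qquad(2\le t<m,\ t\text{ even}).
\end{equation}
If $t\le2n^2/11$, the left side is nonpositive by (W1). Otherwise $\log n>40/11$, so $n\ge38$. Then (W2) gives $w_{t-j}\le w_t+\frac jn\sin^4\frac\pi n$ for even $j\le t$. The left side of \eqref{eq:goal} is therefore at most $2\mu\alpha\sin^4\frac\pi n\le\alpha\eta_t$.

\medskip
2) \emph{Case (c).} By \eqref{eq:gf}, $D=(1+\alpha R)(1+\beta R)-\alpha\beta w^2$, and similarly for the other pairs of parameters. This gives
\[
(1+\alpha R)D^{\beta,\beta'}=(1+\beta'R)D-\beta\mu w^2,
\]
and hence $E=Y_1/(1+\alpha R)-\mu wY_2$, where
\[
Y_1:=\Bigl(1+\alpha'R-\frac{\alpha'\beta'w^2}{1+\beta'R}\Bigr)^{-1},\qquad
Y_2:=\frac1{DD'}\Bigl(1+\frac{\beta w}{1+\alpha R}\Bigr).
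\]
Both series have nonnegative coefficients. We have $Y_1(0)=1/(1+\alpha')$, and $Y_2(1)\le1$ because $D(1)=D'(1)=1+\gamma/n$. Also $[s^t](1+\alpha R)^{-1}\ge\alpha h_t/(1+\alpha)^2$. As $t<m\le2n^2/11$, (W1) yields
\[
[s^t]E\ge\frac{\alpha h_t}{(1+\alpha)^3}-(1-\alpha)w_t .
\]
Since $(1-\alpha)(1+\alpha)^3\le27/16<2$, this is nonnegative by (W3). \qed

\section{Asymptotics}\label{sec:asy}
We first prove Theorem \ref{th:3}. For $0<\vartheta<\pi/2$ and $t\ge0$ put
\[
\omega_\vartheta(t):=\lfloor t\rfloor\vartheta+\arctan(\{t\}\tan\vartheta).
\]
For $t>0$ this increases strictly with $\vartheta$, from $0$ to $\lceil t\rceil\pi/2$. So $\theta$ exists and is unique. The function $t\mapsto\arctan(t\tan\vartheta)$ is strictly concave on $[0,1]$, with end values $0$ and $\vartheta$. Spreading $\{x\}$ and $\{y\}$ apart, with their sum fixed, until one of them is $0$ or $1$ gives
\[
\omega_\vartheta(x)+\omega_\vartheta(y)\ge\omega_\vartheta(L),
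\]
with equality exactly when $x$ or $y$ is an integer. From now on let $\vartheta$ solve $\omega_\vartheta(x)+\omega_\vartheta(y)=\pi$. Then $\vartheta\le\theta$, with the same case of equality.

For $z\in(y+\Z)\cap(0,L)$ put
\[
e(z):=\sin\omega_\vartheta(z)=\sin\omega_\vartheta(L-z)\in(0,1],
\]
and put $e(0)=e(L)=0$. After one bold step from $z$, the mean of $e$ is $e(z)\cos\vartheta$. For $1\le z\le L-1$ this is the addition formula. For $z<1$ it is the identity
\[
\frac z{1+z}\sin(\vartheta+\phi)=\cos\vartheta\sin\phi,\qquad \tan\phi=z\tan\vartheta,
\]
and the case $z>L-1$ is symmetric. Hence $1-B(x,y,m)$ lies between two positive multiples of $\cos^m\vartheta$.

Let $z\in\Gamma_0\cap(0,L)$. One of the thresholds $L-z$ and $z$ is an integer, and the other is aligned with $r$ or with $r+1$. Lemma \ref{lem:2} and monotonicity in time give
\[
B(L-z,z,r)\le V_r(z)\le B(L-z,z,r+1).
\]
So there are constants $0<K\le1\le K'$ with
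\begin{equation}\label{eq:rate0}
K\cos^r\theta\le1-V_r\le K'\cos^r\theta\quad\text{on }\Gamma_0\cap(0,L)
\end{equation}
for all $r$. A first step from $y$ to the ends of its cell now proves the upper bound of the theorem.

For the lower bound, we show by induction that $1-V_r\ge Ke\cos^r\theta$ on $(y+\Z)\cap(0,L)$. The case $r=0$ is clear. For such a point $z$, let $\ell$ be the affine function that agrees with $Ke\cos^{r-1}\theta$ at the endpoints of $J(z)$. Then $1-V_{r-1}\ge\ell$ at these endpoints. By \eqref{eq:rate0} and $e\le1$, the same holds at the points of $\Gamma_0$ interior to $J(z)$. Lemma \ref{lem:1} gives
\[
1-V_r(z)\ge\ell(z)=Ke(z)\cos\vartheta\cos^{r-1}\theta\ge Ke(z)\cos^r\theta .
\]
The last assertion of Theorem \ref{th:3} follows from $\vartheta<\theta$. \qed

\medskip
We now compare $V$ with the earlier bounds. For $x,y\ge1$, rounding the thresholds down in Kato's theorem bounds the probability of staying in the interval from below by a quantity of order $\cos^m(\pi/n)$, where $n=\lfloor x\rfloor+\lfloor y\rfloor$. Unless both thresholds are integers we have $\theta<\pi/n$, so Theorem \ref{th:3} gains a factor that is exponential in $m$.

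For $x=y=r\sqrt m$ with fixed $r>0$, rounding does not affect the limit of $V$, which is the one found in \cite{K19}. In this regime the size restriction of Corollary \ref{col} holds for all large $m$. So the corollary gives the exact finite-$m$ value whenever $x$ is a non-integer aligned with $m$.

For a small example take $x=y=3/2$. Formulas \eqref{eq:rec} and \eqref{eq:B} give
\[
\begin{array}{c|ccccc}
m&2&3&4&5&6\\\hline
V&2/3&3/4&8/9&15/16&31/32\\
B&2/3&2/3&8/9&8/9&26/27
\end{array}
\]
At $m=4$ the true maximum is $8/9$. Rounding gives $1$, the sum of the two exact one-sided bounds of \cite{D13} gives $17/18$, and the interpolated bound of \cite[Lemma 1]{K19} gives $15/16$. The columns $m=3$ and $m=6$ show the bold walk failing through lack of alignment and through violation of \eqref{eq:crit}, respectively.

\section{Conclusion}\label{sec:con}
The tight two-sided bound for a martingale with uniformly bounded jumps is given, at all real thresholds, by the finite recursion \eqref{eq:rec}. For aligned thresholds with $\lfloor x\rfloor+\lfloor y\rfloor\ge2$, Lemma \ref{lem:2} decides when it reduces to the closed form \eqref{eq:B}, and Theorem \ref{th:2} gives explicit ranges where it does. We have no general closed form for the remaining parameters, and we do not claim that the constants in cases (b) and (c) are optimal.

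\appendix
\section{Properties of $B(x,y,m)$}\label{app:B}
We prove \eqref{eq:B} and \eqref{eq:gf}. Consider the chain of section \ref{sec:l2}, allowing also $n=1$. Let $0<s<1$ and $C:=1/s$. Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind, evaluated at $C$, with $U_{-1}=0$. We use the standard identities
\begin{gather*}
U_{n-2}=CU_{n-1}-T_n,\qquad T_{n-1}=CT_n-(C^2-1)U_{n-1},\\
T_n^2=1+(C^2-1)U_{n-1}^2 .
\end{gather*}
Conditioning on the first step shows that $f^+$ is the unique solution of
\begin{gather*}
2Cf^+_j=f^+_{j-1}+f^+_{j+1}\quad(0<j<n),\\
(1+\alpha)Cf^+_0=\alpha f^+_1,\qquad(1+\beta)Cf^+_n=1+\beta f^+_{n-1}.
\end{gather*}
The sequence $\Pi^\alpha_j:=CU_{j-1}+\alpha T_j$ satisfies all of these equations but the last. Therefore $f^+_j=\Pi^\alpha_j/\Delta$, where
\[
\Delta:=(1+\beta)C\Pi^\alpha_n-\beta\Pi^\alpha_{n-1}
=\bigl(C^2+\alpha\beta(C^2-1)\bigr)U_{n-1}+(\alpha+\beta)CT_n .
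\]
By symmetry $f^-_j=\Pi^\beta_{n-j}/\Delta$.

The case $\alpha=\beta=0$ gives $h=sU_{n-2}/U_{n-1}$ and $w=s/U_{n-1}$. It follows that $R=T_n/(CU_{n-1})$, $R^2=\kappa+w^2$ and $\Delta=C^2U_{n-1}D^{\alpha,\beta}$. The remaining parts of \eqref{eq:gf} follow from
\[
\Pi^\alpha_1=(1+\alpha)C,\qquad
\Delta-\Pi^\beta_{n-1}=(1+\alpha)\bigl(CT_n+\beta(C^2-1)U_{n-1}\bigr).
\]

For \eqref{eq:B}, write $y=j+\alpha$ and $x=n-j+\beta$ with $\alpha,\beta\in(0,1]$. With $S:=(\lambda-\lambda^{-1})/2$ we have $A_y=\lambda^j(C+\alpha S)$ and $A_x=\lambda^{n-j}(C+\beta S)$. Thus
\[
A_y-\bar A_y=2S\Pi^\alpha_j,\qquad A_x-\bar A_x=2S\Pi^\beta_{n-j},\qquad
A_xA_y-\bar A_x\bar A_y=2S\Delta .
\]
So the last fraction in \eqref{eq:B} is $f^-_j+f^+_j$, as required. If $n=0$, the walk stops in one step and the fraction equals $s$.

\section{Properties of $H_{a,b}(z)$}\label{app:H}
\subsection{Convexity}
Write $H_{a,b}=\Phi_a+\Psi_b$. Here $\Phi_a$ is piecewise linear, with value $1$ at $0$, value $0$ at $L$, and value $F^-_a(j)$ at $z_j$ for $j+a$ odd. The function $\Psi_b$ is its analogue for the right side. These prescriptions are consistent when $z_0=0$ or $z_n=L$.

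The function $\Phi_0(z)=\max(0,1-z/(1+\alpha))$ is convex. Let $a\ge1$ and $j+a$ be odd. The endpoints of $J(z_j)$ are consecutive nodes of $\Phi_{a-1}$, so conditioning on the first step gives $F^-_a(j)=\Phi_{a-1}(z_j)$. Thus $\Phi_a$ is a linear interpolant of $\Phi_{a-1}$, and it is convex by induction. The same holds for $\Psi_b$. Hence $H_{a,b}$ is convex, and for $a,b\ge1$ it agrees with $H_{a-1,b-1}$ at its own nodes.

\subsection{The one-step inequality}
Put $H:=H_{a-1,b-1}$. By convexity, $\M H(z)$ is the value at $z$ of the chord of $H$ over $J(z)$. Extend $H$ to a convex function on $\mathbb R$ by continuing its first and last pieces. Then
\[
\M H(z)\le\tfrac12\bigl(H(z-1)+H(z+1)\bigr).
\]
For $j+a$ odd, $H$ is affine on $[z_j-1,z_j+1]$. So the right side equals $H(z_j)=H_{a,b}(z_j)$ at these nodes, and it is affine between consecutive ones. This proves $\M H\le H_{a,b}$ from the first such node to the last.

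It remains to treat the left end, the right end being symmetric. There are three cases.
\begin{itemize}
\item If $a$ is odd and $0\le z\le\alpha$, then $H$ is affine on $[0,1+\alpha]\supset J(z)$. So $\M H(z)=H(z)=H_{a,b}(z)$.
\item If $a$ is even and $0\le z\le\alpha$, then the chord of $H$ over $J(z)=[0,z+1]$ lies below its chord over $[0,1+\alpha]$, and the latter is $H_{a,b}$.
\item If $a$ is even, $\alpha=0$ and $0\le z\le1$, then $H$ is affine on $[0,2]\supset J(z)$. Again $\M H(z)=H(z)=H_{a,b}(z)$.
\end{itemize}
All remaining points are exceptional.

\section{Properties of $h_t$ and $w_t$}\label{app:w}
Throughout, $n$ and $t\ge2$ are even. We use the two classical expressions for the duration of the gambler's ruin, by reflection and by eigenfunctions; see \cite[Chapter XIV]{F68}.

\subsection{Consequences of reflection}
For even $d$ put $b_t(d):=2^{-t}\binom t{(t+d)/2}$. Since $b_{t-2}(d)=b_t(d)\frac{t^2-d^2}{t(t-1)}$, we have
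\[
\psi_t(d):=\tfrac12\bigl(b_{t-2}(d-2)-2b_{t-2}(d)+b_{t-2}(d+2)\bigr)
=\frac{2(d^2-t)}{t(t-1)}\,b_t(d).
\]
A walk from $1$, killed at $0$ and $n$, is at an odd point $j$ at time $t-2$ with probability
\[
\sum_{i\in\Z}\bigl(b_{t-2}(j-1+2in)-b_{t-2}(j+1+2in)\bigr).
\]
The values at $j=1$ and $j=n-1$ are $2h_t$ and $2w_t$. Hence
\[
h_t=\frac{b_t(0)}{t-1}-\sum_{i=2,4,\dots}\psi_t(in),\qquad
w_t=\sum_{i=1,3,\dots}\psi_t(in).
\]
For $t\ge4$,
\[
\psi_t(d)-\psi_{t-2}(d)
=\frac{2b_t(d)\bigl((d^4-6td^2+3t^2)+(8d^2-6t)\bigr)}{t(t-1)(t-2)(t-3)},
\]
which is nonnegative when $d^2\ge11t/2$. Together with $w_0=0$, this proves the monotonicity in (W1).

For (W3), let $0<d\le t$ and $v_i:=(2i-1)/(t+1)$. Then
\[
\frac{b_t(d)}{b_t(0)}=\prod_{i=1}^{d/2}\frac{1-v_i}{1+v_i}\le e^{-d^2/(2(t+1))},
\qquad\frac{d^2-t}t\le\frac{d^2}{t+1}.
\]
The function $ve^{-v/2}$ decreases for $v\ge2$, and $\psi_t(d)=0$ for $d>t$. So for all $i\ge1$,
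\[
\psi_t(in)\le\frac{2b_t(0)}{t-1}\,i^2\rho e^{-i^2\rho/2}.
\]
For $\rho\ge11/2$ we have $\sum_{i\ge1}i^2e^{-(i^2-1)\rho/2}<5/4$. Therefore
\[
\alpha h_t-2w_t\ge\frac{b_t(0)}{t-1}\Bigl(\alpha-4\sum_{i\ge1}i^2\rho e^{-i^2\rho/2}\Bigr)\ge0 .
\]

\subsection{Consequences of the eigenfunction expansion}
The expansion reads
\[
h_t=\frac1n\sum_{i=1}^{n-1}\sin^2\frac{i\pi}n\cos^{t-2}\frac{i\pi}n,\qquad
w_t=\frac1n\sum_{i=1}^{n-1}(-1)^{i+1}\sin^2\frac{i\pi}n\cos^{t-2}\frac{i\pi}n .
\]
Since $t$ is even, $\eta_t\ge0$. This completes (W1).

Now let $n\ge38$. Factoring $U_{n-1}$ gives
\[
w=2^{1-n}s^n\prod_{1\le i<n/2}\Bigl(1-s^2\cos^2\frac{i\pi}n\Bigr)^{-1}.
\]
Thus $(1-s^2\cos^2\frac\pi n)w$ has nonnegative coefficients, that is, $w_{j+2}\ge w_j\cos^2\frac\pi n$. So $w_j\cos^{2-j}\frac\pi n$ is nondecreasing along even $j$, and by the expansion its limit is $\frac2n\sin^2\frac\pi n$. It follows that
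\[
w_j-w_{j+2}\le w_j\sin^2\frac\pi n\le\frac2n\sin^4\frac\pi n .
\]

Finally put $u:=2\pi/n\le\pi/19$. By convexity of the tangent, and since $\tan u\le1.01u$,
\[
-\log\cos u=\int_0^u\tan v\,dv\le\frac u2\tan u\le\frac{20}{n^2}.
\]
So $\cos^{t-2}u\ge1/n$ when $t\le n^2(\log n)/20$. Keeping only the terms $i=2$ and $i=n-2$ in $\eta_t$, and using $\tan\frac\pi n\le\frac4n$, we obtain
\[
\eta_t\ge\frac4{n^2}\sin^2\frac{2\pi}n
=\frac{16}{n^2}\sin^2\frac\pi n\cos^2\frac\pi n\ge\sin^4\frac\pi n .
\]
This proves (W2).

\end{document}
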